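# A Square-Root Law for the Degree of Weakly Rigid Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak rigidity fixes the shape of a framework by the inner products of edges that share a vertex. This paper asks how small the maximum degree of arbitrarily large, generically weakly rigid graphs in $\mathbb R^d$ can be. For every $d\ge3$ the answer is exactly $\lceil\sqrt{2d}\,\rceil$, compared with $2d$ for distance-based rigidity, and the same degree suffices for global weak rigidity. More precisely, if $k\ge3$ and $k^2\ge2d$, then every connected $k$-regular graph has finite covers of arbitrarily large girth that are generically globally weakly rigid in $\mathbb R^d$. If $k^2<2d$, then no graph of maximum degree $k$ with more than $d(d+1)$ vertices is generically weakly rigid. As an application, for every sufficiently large number of agents, a generic shape is determined by a formation graph of maximum degree at most $\lceil\sqrt{2d}\,\rceil+1$.

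## 1. Introduction

A formation of autonomous agents is usually specified by constraints along the edges of a graph. If the constraints are distances, a large formation in $\mathbb R^d$ needs vertices of degree at least $2d$, and the $d$-th power of a cycle attains this bound. Jing, Zhang, Lee and Wang [1] proposed to constrain also the inner products of edges meeting at a vertex, and called the resulting property weak rigidity. A related notion appears in [2]. Their purpose was to reduce the number of edges in any dimension. They showed that connectedness suffices for generic weak rigidity in the plane, and that it does not suffice in $\mathbb R^3$.

How much is saved in higher dimensions? Counting edges gives no useful answer, because a star is weakly rigid in every dimension. A star, however, places all the constraints on one agent. We therefore ask:

> *What is the least $k$ for which there are arbitrarily large generically weakly rigid graphs in $\mathbb R^d$ with maximum degree $k$?*

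Weak rigidity of $G$ is equivalent to rigidity of its square $G^2$. In $\mathbb R^3$, the molecular theorem of Katoh and Tanigawa [3] provides cubic examples. The recent results on clique-covered graphs [4] and on the characterization of generic rigidity [5] also concern dimension three. In general dimension, Gortler, Gotsman, Liu and Thurston [6] proved that the square of a $(d+1)$-connected graph is generically universally rigid. This gives degree $d+1$, and powers of cycles give $2\lceil d/2\rceil$.

Krivelevich, Lew and Michaeli [7] proved that good expanders of degree $r$ are rigid in dimension proportional to $r$. Since squares of expanders are expanders, such results point to the order $\sqrt d$, but they lose a constant factor. Peled [8] determined the rigidity rank of sparse random graphs to first order. Neither kind of estimate reaches the exact threshold. Indeed, when $k^2=2d$, the square of a $k$-regular graph has at most $d(d+1)/2$ edges to spare, however many vertices it has.

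The contributions of this paper are as follows, all for generic configurations. (i) For $d\ge3$ the least degree is $\lceil\sqrt{2d}\,\rceil$, for both weak rigidity and global weak rigidity (Corollary 3.2). Thus three neighbors suffice in $\mathbb R^4$, four in $\mathbb R^8$, and ten in $\mathbb R^{50}$. (ii) Up to passing to a finite cover, the degree is the only obstruction for connected regular graphs of degree at least three (Theorem 3.1). (iii) With one more neighbor per agent, every sufficiently large number of agents can be accommodated (Theorem 4.1).

The proof uses the stress kernel of Connelly [9] and of Gortler, Healy and Thurston [10], and the Fourier decomposition familiar from symmetric rigidity [11]. The new step is the orthogonality relation (3.5), which holds once the stress kernel cannot be reduced by passing to a cyclic cover.

Section 2 collects preliminaries. Section 3 proves the main theorem, Section 4 applies it to formation control, and Section 5 concludes.

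*Notations:* Graphs are finite and simple, and their edges are oriented arbitrarily. $B$ is the incidence matrix. For a function $f$ on the vertices and an edge $e=(u,v)$, we write $f_e=(Bf)_e=f_u-f_v$. For a function $\eta$ on the edges, $\Omega_\eta=B^T\mathrm{diag}(\eta)B$, which acts on vector-valued functions coordinatewise. $\delta_a$ is the unit vector indexed by $a$. Given a configuration $p$, a function $f$ is *affine on* $X$ if $f_u=\alpha^Tp_u+\beta$ for all $u\in X$ and some fixed $\alpha,\beta$. A *cover* of $G_0$ is a connected graph with a map onto $G_0$ that is bijective on the neighbors of each vertex.

## 2. Preliminaries

### 2.1. Weak rigidity and squares of graphs

Let $(G,p)$ be a framework in $\mathbb R^d$. Weak rigidity [1] is defined like rigidity, with the squared edge lengths replaced by the quantities $(p_i-p_j)^T(p_i-p_l)$, where $j$ and $l$ are neighbors of $i$, possibly equal. In [1] a subset of these quantities may be selected. Using all of them loses nothing for our question.

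The square $G^2$ joins the vertices at distance one or two in $G$. We have
$$2(p_i-p_j)^T(p_i-p_l)=\|p_i-p_j\|^2+\|p_i-p_l\|^2-\|p_j-p_l\|^2 .$$
So the inner products and the squared edge lengths of $G^2$ are linear functions of each other. Hence $(G,p)$ is (infinitesimally, globally) weakly rigid if and only if $(G^2,p)$ is (infinitesimally, globally) rigid.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is called *(globally) weakly rigid in* $\mathbb R^d$ if all its generic frameworks are. At generic configurations, rigidity and infinitesimal rigidity coincide [12].

### 2.2. Stresses and the stress kernel

Let $H$ be a graph. Its rigidity matrix is the map $R(p):q\mapsto(p_e^Tq_e)_e$, and $p$ is *regular* if $R(p)$ has the largest possible rank. A *stress* is a vector $\omega$ orthogonal to the range of $R(p)$, or equivalently one with $\Omega_\omega p=0$. The *stress kernel* is
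$$K(p)=\{\kappa\in\mathbb R^{V(H)}:\ \Omega_\omega\kappa=0\text{ for every stress }\omega\text{ of }p\}.$$
It contains all affine functions of $p$.

Any property expressed by ranks of matrices over $\mathbb Q(p)$ is the same at all generic $p$, and is therefore invariant under automorphisms of $H$. This applies to:

- the nullity $\nu(H)$ of $R(p)$ and the dimension $r(H)$ of $K(p)$;
- the property that an edge is *stressed*, meaning that some stress is nonzero on it;
- the property that all functions in $K(p)$ are affine on a given set.

Near a regular configuration the stresses form a smooth vector bundle, and generic configurations are dense. This has two consequences. First, if a stress of some regular configuration is nonzero on $e$, then $e$ is stressed. Second, $\dim K$ is upper semicontinuous on regular configurations. Thus $\dim K(p)\ge r(H)$ for regular $p$, and if equality holds, then $\dim K$ is constant near $p$.

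**Lemma 2.1** (Connelly [9]; see also [10]). *Let $H$ have minimum degree at least $d$, let $p$ be generic, and let $q$ have the same edge lengths as $p$. Then every stress of $p$ is a stress of $q$. If $q$ is an affine image of $p$, then it is congruent to $p$.*

In particular, if $r(H)=d+1$, then the coordinates of $q$ are affine functions of $p$, so $(H,p)$ is globally rigid.

### 2.3. Locally affine functions

The next lemma is a directed version of [6, Theorem 4]. We repeat its proof, which rests on the rubber-band method of Linial, Lovász and Wigderson [13].

**Lemma 2.2.** *Let $D$ be a loopless digraph with out-degrees at least $d+1$ that stays strongly connected after the deletion of any $d$ or fewer vertices. Let $p$ be generic in $\mathbb R^d$. If $\kappa$ is affine on $\{u\}\cup N^+(u)$ for every $u$, where $N^+(u)$ is the set of out-neighbors, then $\kappa$ is affine on all vertices.*

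*Proof.* Place a set $Z$ of $d+1$ vertices at the corners of a simplex. Give each $u\notin Z$ positive transition probabilities $w_{ua}$, $a\in N^+(u)$. Let $p^\circ_u$ be the expected endpoint of the random walk started at $u$ and stopped in $Z$. Then $p_u^\circ=\sum_a w_{ua}p^\circ_a$ for $u\notin Z$.

Fix $u$. By Menger's theorem there are $d+1$ disjoint paths from $N^+(u)$ to $Z$. If the probabilities are concentrated on these paths, their initial vertices are placed close to the corners of the simplex. The determinant expressing the affine independence of these initial vertices is thus a nonzero rational function of $w$. Hence we can choose $w$ so that $p^\circ(N^+(u))$ affinely spans $\mathbb R^d$ for every $u$.

For any generic $p$ close to $p^\circ$, each $p_u$ with $u\notin Z$ is then a convex combination of the points $p_a$, $a\in N^+(u)$, with positive coefficients. A locally affine $\kappa$ satisfies the same relations. Subtract an affine function so that $\kappa$ vanishes on $Z$. The maximum principle gives $\kappa=0$. The conclusion is a rank condition, so it holds for every generic $p$. ∎

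## 3. Weak rigidity with bounded degree

### 3.1. The degree threshold

**Theorem 3.1.** *Let $k\ge3$ and $d\ge2$.*

*(i) If $k^2\ge2d$, then every connected $k$-regular graph has finite covers of arbitrarily large girth that are globally weakly rigid in $\mathbb R^d$.*

*(ii) If $k^2<2d$, then a weakly rigid graph in $\mathbb R^d$ with maximum degree at most $k$ has at most $d(d+1)$ vertices. This part holds for every $k\ge1$.*

**Corollary 3.2.** *For $d\ge3$, the least $k$ for which there are arbitrarily large weakly rigid graphs of maximum degree $k$ in $\mathbb R^d$ is $\lceil\sqrt{2d}\,\rceil$. The same holds for global weak rigidity.*

*Proof of Theorem 3.1 (ii).* The degrees of $G^2$ are at most $k+k(k-1)=k^2\le 2d-1$. If $G^2$ is rigid and has $n\ge d+1$ vertices, then
$$dn-d(d+1)/2\le|E(G^2)|\le(2d-1)n/2 .$$
Hence $n\le d(d+1)$. ∎

The rest of this section proves (i), so we assume $k\ge3$ and $k^2\ge2d$. We choose a Cayley graph that cannot be improved by passing to a cyclic cover, and place such a cover on top of it. The stress kernel then varies smoothly near this degenerate configuration. Differentiation shows that the kernel is locally affine, and Lemma 2.2 finishes the proof.

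### 3.2. Deformation of the stress kernel

On $\mathbb R^d\times\mathbb R\times\mathbb R^d$ we use the nondegenerate symmetric form
$$\langle(a,b,c),(a',b',c')\rangle=bb'-a^Tc'-c^Ta' .$$

**Lemma 3.3.** *Let $\hat p$ be a regular configuration of a graph $H$, and let $\omega$ be a stress of $\hat p$. Consider the real or complex solutions $(\dot p,\eta)$ of*
$$\Omega_\eta\hat p+\Omega_\omega\dot p=0. \tag{3.1}$$

*(i) If some solution has $\eta_e\ne0$, then $e$ is stressed.*

*(ii) Suppose that $\dim K(\hat p)=r(H)$, and let $\kappa\in K(\hat p)$. Then there is $v\in K(\hat p)^d$ such that $\varphi=(\hat p,\kappa,v)$ has the following property. For every solution of (3.1) there is $\dot\varphi=(\dot p,\dot\kappa,\dot v)$ with*
$$\Omega_\eta\varphi+\Omega_\omega\dot\varphi=0,\qquad\langle\varphi_e,\dot\varphi_e\rangle=0\quad\text{for all edges }e. \tag{3.2}$$

*Proof.* The equations are linear in $(\dot p,\eta,\dot\varphi)$ with real coefficients, so it suffices to treat real solutions.

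Extend $\omega$ to a smooth family of stresses $\omega(t)$ of $\hat p+t\dot p$. Differentiation shows that $(\dot p,\omega'(0))$ solves (3.1). Two solutions with the same $\dot p$ differ by a stress of $\hat p$. After adding $t$ times a suitable smooth family of stresses, we may therefore assume $\omega'(0)=\eta$. If $\eta_e\ne0$, then $\omega_e(t)\neq0$ for small $t\ne0$. This proves (i).

For (ii), extend $\kappa$ to a smooth function $\kappa(p)\in K(p)$ for $p$ near $\hat p$. Every stress $\mu$ of $p$ satisfies
$$\sum_e\mu_e\kappa_e^2=\kappa^T\Omega_\mu\kappa=0. \tag{3.3}$$
So $(\kappa_e^2)_e$ lies in the range of $R(p)$. As $R(p)$ has constant rank, there is a smooth $v(p)$ with $\kappa_e^2=2p_e^Tv_e$ for all $e$.

We claim that $v(p)\in K(p)^d$. Move $p$ in an arbitrary direction $\xi$, and extend $\mu$ smoothly, with derivative $\mu'$. Then $\Omega_{\mu'}p=-\Omega_\mu\xi$. Differentiating (3.3) and using $\Omega_\mu\kappa=0$ gives $\sum_e\mu'_e\kappa_e^2=0$. With the dot denoting the standard inner product,
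$$0=\sum_e\mu'_e\,p_e^Tv_e=v\cdot\Omega_{\mu'}p=-(\Omega_\mu v)\cdot\xi .$$
Since $\xi$ is arbitrary, $\Omega_\mu v=0$, and the claim follows.

Along $p=\hat p+t\dot p$, the function $\varphi(t)=(p,\kappa(p),v(p))$ now satisfies $\Omega_{\omega(t)}\varphi(t)=0$ and $\langle\varphi_e(t),\varphi_e(t)\rangle=0$. Differentiating at $t=0$ gives (3.2). ∎

The claim $v\in K(p)^d$ is an infinitesimal form of the linearity of the fibers of the Gauss map, which is used in [10].

### 3.3. Cayley graphs and their cyclic covers

Put $h=\lfloor k/2\rfloor$. Let $\Gamma$ be the free group on $t_1,\dots,t_h$ if $k$ is even, and its free product with $\langle s\mid s^2\rangle$ if $k$ is odd. The $k$ *letters* are the $t_i^{\pm1}$, together with $s$ if $k$ is odd. Let $S$ be the set of reduced words of length one or two, so that $|S|=k^2$. Let $\varepsilon_i(\tau)$ be the exponent sum of $t_i$ in $\tau$, and put
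$$\sigma=t_1^2,\qquad S^\pm=\{\tau\in S:\ \pm\varepsilon_1(\tau)\ge0\}.$$
Exactly $2k-2$ words of $S$ have $\varepsilon_1>0$. Since $k\ge3$ and $d\le\lfloor k^2/2\rfloor$,
$$|S^\pm|=k^2-2k+2\ge d+1. \tag{3.4}$$

Let $G_0$ be a connected $k$-regular graph. If $k$ is odd, replace it by a component of its bipartite double cover, which has a perfect matching, and let $s$ act by this matching. By Petersen's theorem the remaining edges split into $h$ two-factors. Orient their cycles and let the $t_i$ act along them. This defines a transitive right action of $\Gamma$ on $V(G_0)$. Let $N_0$ be its kernel.

Fix $\ell\ge k^2$. A finite quotient $Q=\Gamma/N$ is *admissible* if $N\subseteq N_0$ and $N$ contains no nonempty reduced word of length at most $\ell$. Admissible quotients exist because $\Gamma$ is residually finite. The Cayley graph $G_Q$, which joins $u$ to $ua$ for each letter $a$, is a cover of $G_0$ with girth greater than $\ell$.

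The square $H_Q=G_Q^2$ has the edges $(u,\tau)$ from $u$ to $u\tau$, for $\tau\in S$. Left multiplication acts transitively on its vertices and preserves the labels $\tau$. Hence either all edges with a given label are stressed or none is. We write $\nu(Q)$ and $r(Q)$ for $\nu(H_Q)$ and $r(H_Q)$.

**Twisted matrices.** Let $p$ be a generic configuration of $H_Q$ and $\omega$ a stress. For $x\in(\mathbb C\setminus\{0\})^h$ put $x^\tau=\prod_ix_i^{\varepsilon_i(\tau)}$. For $e=(u,\tau)$ define
$$(B(x)f)_e=f_u-x^\tau f_{u\tau},\qquad (R(x)q)_e=p_e^T(q_u-x^\tau q_{u\tau}).$$
Also put
$$\Omega(x)=B(x^{-1})^T\mathrm{diag}(\omega)B(x),\qquad Y(x)=B(x)\,\Omega(x)^{-1}B(x^{-1})^T,$$
the latter when the inverse exists. Explicitly,
$$(\Omega(x)f)_u=\sum_{\tau\in S}\omega_{u,u\tau}\,(f_u-x^\tau f_{u\tau}).$$
The matrix $Y$ is the transfer impedance matrix of a line bundle Laplacian, as in [14]. Reversing an edge multiplies its row of $B(x)$ by a signed monomial, so orientations do not affect the nonvanishing statements below.

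Define the *weight* of $\tau$ as $\sum_i i\,\varepsilon_i(\tau)$. The only word of $S$ that can have weight zero is $s$, so $\lfloor k^2/2\rfloor\ge d$ words have positive weight. Fix a set $T$ of $d$ such words with $\sigma\in T$. Let $R_T(x)$ be the square submatrix of $R(x)$ with rows $(u,\tau)$, $u\in Q$, $\tau\in T$.

**Lemma 3.4.** *Let $Q$ be admissible, let $p$ be generic, and let the stress $\omega$ be nonzero on every stressed edge.*

*(i) $\det R_T(x)\not\equiv0$.*

*(ii) $\Omega(x)R_T(x)^{-1}\delta_e\not\equiv0$ for $e=(1,\sigma)$.*

*(iii) If the edges labeled $\sigma$ are stressed, then $\det\Omega(x)\not\equiv0$. Moreover $Y_{ee'}(x)\not\equiv0$ whenever $e=(1,\tau)$ with $\tau\in S^+$ and $e'=(\sigma,\tau')$ with $\tau'\in S^-$.*

*Proof.* (i) Put $x=(z,z^2,\dots,z^h)$ and let $z\to0$. Then $R_T(x)$ tends to a block diagonal matrix whose block at $u$ has rows $(p_u-p_{u\tau})^T$, $\tau\in T$. The blocks are invertible because $p$ is generic.

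(ii) In the same limit, $R_T(x)^{-1}\delta_e$ tends to a nonzero function $q$ supported at the vertex $1$. The graph $H_Q$ has at least $d|Q|$ edges, so $\omega\ne0$. A nonzero stress cannot be supported on a matching, so the largest weight $L$ of a stressed label is positive. Let $\tau$ be a stressed label of weight $-L$. At the vertex $\tau^{-1}$, the function $z^L\Omega(x)R_T(x)^{-1}\delta_e$ tends to $-\omega_{\tau^{-1},1}\,q_1\ne0$.

(iii) Now put $x=(z,1,\dots,1)$ and let $z\to0$. The only word of $S$ with $\varepsilon_1=-2$ is $\sigma^{-1}$. So $-z^2\Omega(x)$ tends to a weighted permutation matrix, which is invertible. Its inverse $M$ has the entries $M_{u,u\sigma}=1/\omega_{u,u\sigma}$ and no other nonzero entries.

Row $e$ of $B(x)$ tends to $\delta_1-c\,\delta_\tau$, where $c=1$ if $\varepsilon_1(\tau)=0$ and $c=0$ otherwise. Likewise, row $e'$ of $B(x^{-1})$ tends to $\delta_\sigma-c'\delta_{\sigma\tau'}$, with $c'$ defined from $\tau'$ in the same way. Hence
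$$-z^{-2}Y_{ee'}(x)\ \longrightarrow\ M_{1,\sigma}-cM_{\tau,\sigma}-c'M_{1,\sigma\tau'}+cc'M_{\tau,\sigma\tau'} .$$
The two middle terms vanish because $\tau,\tau'\ne1$. If $cc'=1$, then neither $\tau$ nor $\tau'$ contains $t_1^{\pm1}$. In that case $\tau\sigma$ and $\sigma\tau'$ are distinct reduced words of length at most four, and they are distinct in $Q$ since $\ell\ge9$. So the last term vanishes too, and the limit is $M_{1,\sigma}\ne0$. ∎

**Cyclic covers.** Let $g\in\mathbb Z^h\setminus\{0\}$, and let $m$ be a large prime. The homomorphism
$$\Gamma\to\tilde Q=Q\times\mathbb Z_m,\qquad\gamma\mapsto\Big(\gamma N,\ \sum_ig_i\varepsilon_i(\gamma)\Big)$$
is onto, because both projections are onto and the orders are coprime. Thus $\tilde Q$ is admissible. For an $m$-th root of unity $\zeta$, put $x_\zeta=(\zeta^{g_1},\dots,\zeta^{g_h})$.

Given finitely many nonzero rational functions of $x$, we say that $\tilde Q$ *avoids* them if they are all defined and nonzero at $x_\zeta$ for every $\zeta\ne1$. This can always be arranged. Choose $g$ so that the substitution $x_i=z^{g_i}$ keeps the monomials of each numerator and denominator distinct. The resulting nonzero Laurent polynomials in $z$ have finitely many roots, and distinct primes have no nontrivial root of unity in common. So, for this $g$, every sufficiently large prime $m$ works.

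A vertex function on $\tilde Q$ has *type* $\zeta$ if it is of the form $(u,j)\mapsto\zeta^jf_u$. An edge function has type $\zeta$ if it is of the form $((u,j),\tau)\mapsto\zeta^j\eta_{(u,\tau)}$. Every complex function is uniquely a sum of functions of the $m$ types. Functions of type $1$ are called *lifts*.

On type $\zeta$, the incidence matrix of $H_{\tilde Q}$ acts as $B(x_\zeta)$ and its transpose as $B(x_\zeta^{-1})^T$. Multiplication by a lift preserves types. Let $\hat p$ and $\hat\omega$ be the lifts of $p$ and $\omega$. Then $\hat\omega$ is a stress of $\hat p$, and on type $\zeta$ the operators $R(\hat p)$ and $\Omega_{\hat\omega}$ act as $R(x_\zeta)$ and $\Omega(x_\zeta)$.

### 3.4. Connectivity

The following proof uses the method of atoms, developed for Cayley digraphs by Hamidoune [15].

**Lemma 3.5.** *Let $Q$ be admissible. The digraph with arcs $u\to u\tau$, $\tau\in S^+$, stays strongly connected after the deletion of any $d$ or fewer vertices. The same holds for $S^-$.*

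*Proof.* The two digraphs are reverses of each other. Suppose the claim fails. Then $Q$ has a partition $(A,C,F)$ with $A,F\ne\emptyset$, $|C|\le d$, and no arc from $A$ to $F$. Choose it with $|C|$ minimal, and subject to this with $\min(|A|,|F|)$ minimal. Reversing the arcs only exchanges the roles of $t_1$ and $t_1^{-1}$. We may therefore assume that the labels are $S^+$, that $|A|\le|F|$, and, after a translation, that $1\in A$.

Write $\partial X=XS^+\setminus X$. Then $C=\partial A$, and $X\mapsto|\partial X|$ is submodular. Let $a\in A$, so that $a\in A\cap aA$. If $F\cap aF\ne\emptyset$, then $|\partial(A\cup aA)|\ge|C|$ by minimality. Otherwise
$$|\partial(A\cup aA)|=|Q|-|A\cup aA|>|Q|-2|A|\ge|C| .$$
In both cases submodularity gives $|\partial(A\cap aA)|\le|C|$. No arc goes from $A\cap aA$ to $F$, so minimality forces $aA=A$.

Thus $A$ is a subgroup and $C$ is a union of its right cosets. Since $S^+$ generates $Q$, the set $C$ is nonempty, and so $|A|\le|C|\le d$.

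Every word of $S$ other than $s$ has order greater than $d$ in $Q$, since $\ell\ge2d$. Hence $A\cap S^+\subseteq\{s\}$. If this intersection is empty, then $C\supseteq S^+$. Otherwise $C$ contains $S^+\setminus\{s\}$ and the further element $s\sigma$. In both cases $|C|\ge|S^+|\ge d+1$ by (3.4), a contradiction. ∎

### 3.5. Proof of Theorem 3.1 (i)

Let $\mathcal C$ be the set of admissible quotients with the smallest value of $\nu(Q)$. Whenever we consider $Q\in\mathcal C$, we take $p$ and $\omega$ as in Lemma 3.4.

*Step 1: if $Q\in\mathcal C$ and $\tilde Q$ avoids $\det R_T$, then $\tilde Q\in\mathcal C$ and $\hat p$ is regular.*

The matrix $R(x_\zeta)$ is injective for $\zeta\ne1$, so $R(\hat p)$ has nullity $\nu(Q)$. Hence $\nu(\tilde Q)\le\nu(Q)$. Minimality gives equality, which proves both assertions.

*Step 2: for some member of $\mathcal C$, the edges labeled $\sigma$ are stressed.*

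Take $Q\in\mathcal C$ and $e=(1,\sigma)$. Let $\tilde Q$ avoid $\det R_T$ and a nonzero entry of the vector in Lemma 3.4 (ii). Fix $\zeta\ne1$ and put $x=x_\zeta$. For functions of type $\zeta^{-1}$, equation (3.1) at $(\hat p,\hat\omega)$ reads
$$R(x)^T\eta+\Omega(x)^T\dot p=0 .$$
For each $\dot p$ it has a solution $\eta$ supported on the rows of $R_T$. This solution has
$$\eta_e=-\dot p^{\,T}\,\Omega(x)R_T(x)^{-1}\delta_e ,$$
which is nonzero for a suitable $\dot p$. By Step 1 and Lemma 3.3 (i), an edge of $H_{\tilde Q}$ labeled $\sigma$ is stressed, and hence all of them are.

Let $\mathcal C'\subseteq\mathcal C$ be the set of members with this property. From now on, fix $Q\in\mathcal C'$ with $r(Q)$ minimal. Let $\tilde Q$ avoid $\det R_T$, $\det\Omega$, and the entries $Y_{ee'}$ listed in Lemma 3.4 (iii).

*Step 3: $K(\hat p)$ consists exactly of the lifts of $K(p)$, and $\dim K(\hat p)=r(\tilde Q)=r(Q)$.*

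By Step 1, $\hat p$ is regular. Its stress $\hat\omega$ is nonzero on the edges labeled $\sigma$, so $\tilde Q\in\mathcal C'$. Since $\Omega(x_\zeta)$ is invertible for $\zeta\neq1$, every function in $K(\hat p)$ is a lift. Since every stress of $p$ lifts to a stress of $\hat p$, it is the lift of a function in $K(p)$. Therefore
$$r(\tilde Q)\le\dim K(\hat p)\le r(Q)\le r(\tilde Q),$$
and equality holds throughout.

*Step 4: the orthogonality relation.*

Let $\kappa\in K(p)$. By Step 3, Lemma 3.3 (ii) applies to its lift, and the function $v$ that it provides is also a lift. We thus obtain $\varphi=(p,\kappa,v):Q\to\mathbb R^{2d+1}$, whose lift satisfies (3.2).

Fix $\zeta\ne1$, put $x=x_\zeta$, and let $e'$ be an edge of $H_Q$. Let $\eta$ be the edge function of type $\zeta$ given by $\delta_{e'}$. Applying $\Omega_\eta$ to the lift of $\varphi$ gives the function of type $\zeta$ represented by $B(x^{-1})^T\delta_{e'}\otimes\varphi_{e'}$. Put
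$$y=\Omega(x)^{-1}B(x^{-1})^T\delta_{e'} .$$
Then $\eta$, together with the function $\dot p=-y\otimes p_{e'}$ of type $\zeta$, solves (3.1).

By the first equation of (3.2), the component of $\dot\varphi$ of type $\zeta$ is $-y\otimes\varphi_{e'}$. Since $(B(x)y)_e=Y_{ee'}(x)$, the component of type $\zeta$ of the second equation gives
$$Y_{ee'}(x)\,\langle\varphi_e,\varphi_{e'}\rangle=0\qquad\text{for all edges }e,e'. \tag{3.5}$$

*Step 5: every function in $K(p)$ is affine.*

By (3.5) and the choice of $\tilde Q$, the subspaces
$$U=\mathrm{span}\{\varphi_\tau-\varphi_1:\tau\in S^+\},\qquad W=\mathrm{span}\{\varphi_{\sigma\tau'}-\varphi_\sigma:\tau'\in S^-\}$$
are orthogonal. The form is nondegenerate, so $\dim U+\dim W\le2d+1$. Both subspaces project onto the first factor $\mathbb R^d$, by (3.4) and the genericity of $p$. For at least one of them, this projection is therefore an isomorphism. This means that $\kappa$ is affine on $\{1\}\cup S^+$ or on $\{\sigma\}\cup\sigma S^-$.

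A real vector space is not the union of two proper subspaces, so one of these two alternatives holds for all $\kappa\in K(p)$. This is a generic property, and left multiplication is transitive. Hence, for one fixed sign, all functions in $K(p)$ are affine on $\{u\}\cup uS^\pm$ for every $u\in Q$. By (3.4) and Lemmas 3.5 and 2.2, they are affine on all of $Q$.

Thus $r(Q)=d+1$. By Lemma 2.1, $H_Q=G_Q^2$ is globally rigid at every generic configuration. So $G_Q$ is a globally weakly rigid cover of $G_0$ with girth greater than $\ell$, and $\ell$ was arbitrarily large. ∎

**Remark 1.** For a fixed suitable $g$, Step 3 applies to all sufficiently large primes $m$ and gives $r(Q\times\mathbb Z_m)=d+1$. So all the corresponding covers, with $m|Q|$ vertices, are globally weakly rigid.

## 4. Application to formation control

Theorem 3.1 provides infinitely many sizes, whereas in a formation problem the number of agents is prescribed. One additional neighbor removes this restriction.

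**Theorem 4.1.** *Let $d\ge3$ and $k=\lceil\sqrt{2d}\,\rceil$. For every sufficiently large $n$, there is a globally weakly rigid graph $G_f$ in $\mathbb R^d$ with $n$ vertices and maximum degree at most $k+1$.*

*Proof.* By Remark 1 and the prime number theorem, for large $n$ there is a globally weakly rigid $k$-regular graph $G$ of girth greater than $k^2$ whose order $n'$ satisfies $n'\le n\le(1+1/k)n'$. Add $n-n'$ vertices and join each of them to $k$ old vertices, using disjoint sets for different new vertices. The maximum degree is at most $k+1$.

Let $X$ be one of these sets. The edges of $G$ that meet $X$ form a forest, since a cycle among them would have length at most $2k$. There are at least $k^2-(k-1)$ such edges, so they cover at least $k^2-k+2\ge d+1$ vertices. All these vertices are adjacent to the new vertex in $G_f^2$. The old vertices are determined up to congruence, and distances to $d+1$ affinely independent points determine a position. Hence $G_f^2$ is generically globally rigid. ∎

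Take $G_f$ as the formation graph, let $p^*$ be a generic target, and consider the cost of [1],
$$V(p)=\frac12\sum_i\ \sum_{\substack{j,l\in\mathcal N_i\\ j\le l}}\big((p_i-p_j)^T(p_i-p_l)-(p^*_i-p^*_j)^T(p^*_i-p^*_l)\big)^2 ,$$
where $\mathcal N_i$ is the neighbor set of $i$ in $G_f$. By global weak rigidity, $V$ vanishes exactly on the configurations congruent to $p^*$. The framework is also infinitesimally weakly rigid, so by [1, Section 4.3] this set is locally exponentially stable under the gradient law $\dot p=-\nabla V(p)$.

**Remark 2.** The saving concerns the formation graph. Each agent is the apex of constraints involving at most $\lceil\sqrt{2d}\,\rceil+1$ neighbors. As explained in [1], running the gradient law without communication still requires sensing along the edges of $G_f^2$.

## 5. Conclusion

For generic configurations and $d\ge3$, weak rigidity lowers the least maximum degree of arbitrarily large rigid formations from $2d$ to $\lceil\sqrt{2d}\,\rceil$, and global uniqueness of the shape requires no larger degree. The bound is attained by a finite cover of any connected regular graph of that degree. The argument gives no useful bound on the size of the cover. It also leaves open whether degree $\lceil\sqrt{2d}\,\rceil$ is attainable for every large number of vertices, and whether random regular graphs attain the same threshold.
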